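# Accelerating heavy-ball GT-SAGA on large convex finite sums by the sampling order alone

Claude

*Autonomous unpublished manuscript*

**Abstract:** Sun et al. (2021) added a heavy-ball term to GT-SAGA and left its acceleration unproved. We keep their update and change only the order in which samples are drawn. Consider $m$ nodes with symmetric positive semidefinite weights of spectral gap $1/\chi$. Each holds between $p$ and $P$ smooth convex components, and the objective is strongly convex with condition number $Q$. Suppose $p\ge C_0m^2(P^{2/3}+\chi)$ for an absolute constant $C_0$. We construct a sampling rule under which the mean-square error decays with time constant $O(P+P^{2/3}\sqrt Q)$. The probability of a sample depends only on its rank in order of last use, and stays within 1% of uniform. Conversely, for one node, or for equal-sized nodes sharing their random draws, every fixed rule of this kind has time constant $\Omega(p^{2/3}\sqrt Q/\ln^{1/3}p)$ as $Q\to\infty$. This holds in the worst case over problems and initial states, for any constant step-size and any constant momentum in $[0,1]$.

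**Key words:** Distributed optimization; Gradient tracking; Heavy-ball method; Sampling order; Lower bound

## 1 Introduction

Many learning tasks require a network of agents to solve

$$\mathrm{P0}:\ \min_{x\in\mathbb R^n} f(x)=\frac1m\sum_{i=1}^m f_i(x),\qquad f_i=\frac1{p_i}\sum_{j=1}^{p_i}f_i^j,$$

with one component gradient per agent and iteration. We ask how fast the heavy-ball version of GT-SAGA can become when its sampling order is designed.

### 1.1 Literature review

GT-SAGA (Xin et al., 2020) combines gradient tracking with SAGA (Defazio et al., 2014). Its published time constant is $O(P+(P/p)Q^2\chi^2)$. Sun et al. (2021) added the momentum term of Xin and Khan (2020) and proved linear convergence for very small momentum. Their Remark 2 asks for a theory of its acceleration.

With exact gradients, constant-parameter heavy-ball does not accelerate on smooth strongly convex functions (Goujaud et al., 2023; Hernanz, 2026). Pasechnyuk-Vilensky and Takáč (2026) showed that acceleration needs the gradient to lead the iterate by asymptotically half a step. Their phase viewpoint is the closest to ours, but their lead comes from the update formula.

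Methods with different updates reach $O(p+\sqrt{pQ})$ gradients per node and digit (Allen-Zhu, 2018; Zhou et al., 2019; Li et al., 2022). Deterministic methods need order $p\sqrt Q$ (Woodworth and Srebro, 2016, Theorem 4). Designed orders improve other aspects of incremental methods (Huang et al., 2021; Lu et al., 2022), but those results do not give a $\sqrt Q$ rate.

We borrow the stack model of memory references (Coffman and Denning, 1973), vibration-cancelling filters (Singer and Seering, 1990), and convexity inequalities between separated iterates (Lessard et al., 2016). The lower bound is in the spirit of the integral relations of Bode (1945).

### 1.2 Motivations and contributions

SAGA subtracts a stale gradient. If that gradient tends to be older than the table average, the estimator looks ahead. We determine how much this effect is worth.

1. For convex components, symmetric positive semidefinite weights and large local datasets, Theorem 1 gives time constant $O(P+P^{2/3}\sqrt Q)$, with no network factor. We know of no published $\sqrt Q$ guarantee for this update on this class, even for one node.
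2. For one node or shared draws, Theorem 2 shows that the factor $p^{2/3}$ is optimal among fixed recency rules, up to $\ln^{1/3}p$. In that setting, independent uniform sampling cannot give a $\sqrt Q$ rate at all.

For large $p$ and $Q\to\infty$, the best recency rule in that setting therefore lies strictly between the deterministic complexity $p\sqrt Q$ and the complexity $\sqrt{pQ}$ of redesigned methods.

Network vectors are stacked, and $m\times m$ matrices act blockwise. We write $J=\mathbf 1\mathbf 1^{\mathrm T}/m$, $\|x\|_A^2=\langle x,Ax\rangle$, and $A^+$ for a pseudoinverse. Constants hidden by $\lesssim$ are absolute.

## 2 Problem formulation and algorithm development

### 2.1 Distributed optimization problem

**Assumption 1** The function $f$ is $\mu$-strongly convex, with minimizer $\tilde x^*$.

**Assumption 2** Every $f_i^j$ is convex and has an $L$-Lipschitz gradient.

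**Assumption 3** The matrix $W$ is symmetric, doubly stochastic and positive semidefinite, and $\sigma=\|W-J\|<1$.

Put $Q=L/\mu$, $\chi=1/(1-\sigma)$, $A=I-W$, $p=\min_ip_i$, $P=\max_ip_i$ and $x^*=\mathbf 1\otimes\tilde x^*$.

**Remark 1** Component convexity, symmetry and semidefiniteness are additions to the stated assumptions of Sun et al. (2021). Replacing a symmetric $W$ by $(I+W)/2$ ensures the last.

### 2.2 Algorithm development

At iteration $k\ge0$, node $i$ draws an index $j$, and the network computes

$$\begin{aligned}
g_k^i&=\nabla f_i^j(x_k^i)-\nabla f_i^j(z_k^{ij})+\frac1{p_i}\sum_l\nabla f_i^l(z_k^{il}),\qquad z_{k+1}^{ij}=x_k^i,\\
y_k&=Wy_{k-1}+g_k-g_{k-1}\quad(y_0=g_0),\\
x_{k+1}&=Wx_k-\alpha y_k+\beta(x_k-x_{k-1}).
\end{aligned}\tag{1}$$

Other table points are unchanged. This is the update of Sun et al. (2021), with the standard SAGA indexing.

A **recency rule** works as follows. Node $i$ keeps its indices in a list. It draws a position $t$ with a fixed probability $\pi_t^i$, uses the index there, and moves that index to the front. Positions are independent across iterations and may be coupled arbitrarily across nodes. Uniform sampling is $\pi_t^i=1/p_i$, and cyclic sampling is $\pi^i_{p_i}=1$. An initial state consists of $x_{-1}$, $x_0$, the tables and the lists.

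Until the end of Section 3, assume

$$p\ge C_0m^2(P^{2/3}+\chi),\tag{2}$$

and set

$$R=\lceil P^{2/3}\rceil,\quad \theta=\frac{\eta}{PR},\quad c=\theta R^2,\quad \alpha=\frac{\eta^2}{LR^2},\quad \gamma=1-\beta=\eta\min\Big\{\frac1P,\sqrt{\alpha\mu}\Big\}.\tag{3}$$

Here $o(1)$ denotes a quantity that becomes arbitrarily small, uniformly in everything else, when first $\eta$ is taken small and then $C_0$ large. From (2) and (3),

$$\frac{m^2R}{p},\ \frac{m^2\chi}{p},\ \frac{m^2}{R},\ \frac{m\sqrt\chi}{R},\ c,\ \frac1{cR},\ \gamma cR=o(1),\qquad \frac{\alpha LP}{c}\le\eta.\tag{4}$$

For each eigenvalue $\lambda_l$ of $W$ on $\mathbf 1^\perp$, define $\vartheta_l\in[\chi^{-1/2},\pi/3]$ by $2\cos\vartheta_l=1+\lambda_l$. These are the frequencies at which disagreement oscillates under momentum one. Call a polynomial *silent* if it vanishes at every $e^{\pm\mathrm i\vartheta_l}$. With $n_l=\lceil\pi/(2\vartheta_l)\rceil$, two silent polynomials are

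$$\nu_0(\zeta)=\prod_l\frac{\zeta^{2n_l}-2\cos(n_l\vartheta_l)\zeta^{n_l}+1}{2-2\cos(n_l\vartheta_l)},\qquad 
\nu_1(\zeta)=\prod_l\frac{\zeta^2-2\zeta\cos\vartheta_l+1}{2+2\cos\vartheta_l}.$$

Fix a smooth function $\phi$ supported in $[1/4,1/2]$, with $\int\phi=-1$ and $\int t\phi(t)\,dt=1$. Put $K=\theta/(1-e^{-2/R})$ and $\varphi^\circ(\zeta)=\theta R\,\nu_0(\zeta)\sum_t\phi(t/R)\zeta^t$. Define

$$\begin{aligned}
\sum_{t\ge1}\varphi_t\zeta^t&=K\sum_{t\ge1}e^{-t/R}\zeta^t+2K\zeta\,\frac{\zeta^2\nu_1(\zeta)-1}{\zeta+1}+\varphi^\circ(\zeta),\\
a(\zeta)=\sum_sa_s\zeta^s&=2K\zeta(\zeta-1)\nu_1(\zeta)+(1-\zeta^{-2})\varphi^\circ(\zeta).
\end{aligned}$$

The proposed rule is

$$\pi_t^i=\frac1{p_i}+\delta_t^i,\qquad \delta_t^i=\frac{c_i}{p_i}+\varphi_t,\qquad c_i=-\sum_{t=1}^{p_i}\varphi_t.\tag{5}$$

It depends only on $W$ and the sample sizes.

## 3 Convergence analysis of the proposed rule

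### 3.1 Preliminaries

**Lemma 1** The construction has the following properties.

(a) The polynomial $a$ is silent, $a(1)=0$, and $a_s=0$ outside $[1,3R/4]$. Moreover,
$$\sum_s|a_s|\lesssim\theta R,\quad M_1:=\sum_ssa_s=O(c),\quad M_2:=\sum_s\tfrac{s(s+1)}2a_s=(2+o(1))cR.$$

(b) We have $\varphi_1\le-\theta R/2$, and $\varphi_t-\varphi_{t+2}=\theta e^{-t/R}+a_t$ for $t\ge1$.

(c) We have $|\varphi_t|\lesssim\theta Re^{-t/R}$ and
$$|\varphi_{t+1}-\varphi_t|+|a_t|\lesssim\theta e^{-t/R}+\theta R1_{t\le2m},\qquad |a_{t+1}-a_t|\lesssim\tfrac\theta Re^{-t/R}+\theta R1_{t\le2m}.$$

(d) We have $c_i=(1/2+o(1))c$, $\sum_{t\le p_i}\pi_t^i=1$ and $p_i\pi_t^i=1+o(1)$.

**Proof** The coefficients of $\nu_1$ alternate in sign and $\nu_1(-1)=1$, so their absolute values sum to one. The middle term defining $\varphi$ is thus a polynomial of degree $2m$. Its coefficients are $O(K)$, and the first is $-2K$. Multiplying it by $1-\zeta^{-2}$ gives $2K\zeta(\zeta-1)\nu_1-2K(1-\zeta^{-1})$. Since $K\ge\theta R/2$, this proves (b).

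As $\cos(n_l\vartheta_l)\le0$, the coefficients of $\nu_0$ form a probability vector. Its degree is at most $6m\sqrt\chi=o(R)$. Convolution with it preserves bounds on finite differences, which gives (c) and the support and size of $a$.

Riemann sums give $\sum\varphi_t^\circ=-(1+o(1))c$, $\sum t\varphi_t^\circ=(1+o(1))cR$ and $K\sum_{t\le p_i}e^{-t/R}=(1/2+o(1))c$. Finally, $M_2=\sum(2t-1)\varphi^\circ_t+O(\theta Rm^2)$. These facts give (a) and (d). ∎

**Normalization.** Translate $\tilde x^*$ to $0$ and subtract from each component its affine approximation there, keeping $y_k$ unchanged. Components are now nonnegative and vanish at $0$, and $g_k$ changes by a constant with zero network average. Put $F(x)=\sum_if_i(x^i)$.

Every nonnegative $L$-smooth function $B$ satisfies, for $0<\varepsilon\le1$,

$$\|\nabla B\|^2\le2LB,\qquad |B(x+d)-B(x)|\le\varepsilon B(x)+L\|d\|^2/\varepsilon.\tag{6}$$

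We omit the index $k$, use a prime for $k+1$, and let $\mathbb E_k$ condition on the history before draw $k$. Let $u$ stack the table averages of the gradients, and put

$$v=x_k-x_{k-1},\quad e=\alpha y+\gamma v,\quad d=g-u,\quad b=g-y,\quad q=(I-J)u-b,\quad \bar g=\mathbb E_kg.$$

Then

$$v'=v-Ax-e,\qquad b'=b+Ay,\qquad Jb=0,\tag{7}$$

and $b,q$ are known before the draw. Write $e_-=e_{k-1}$, and define $x_{-2}$ so that the first identity holds at $k=-1$ with $e_{-1}=0$. The quantity $H=\|v\|^2+\langle x_k,Ax_{k-1}\rangle$ satisfies

$$H\ge\tfrac12(\|v\|^2+\|x\|_A^2),\qquad H'-H=-\langle e,v+v'\rangle.\tag{8}$$

**Forecast.** Let $\xi_s=x_{k+s}$ for $-2\le s\le0$, and $\xi_{s+1}=(2I-A)\xi_s-\xi_{s-1}$ for $s\ge0$. By (7),

$$\xi'_{s-1}=\xi_s-U_se.$$

Here $U_s=0$ for $s\le0$. For $s\ge1$, $U_s$ equals $s$ on the range of $J$ and $\sin(s\vartheta_l)/\sin\vartheta_l$ on the other eigenspaces. Hence $\|U_s\|\le s$ and $\|U_s(I-J)\|\le2\sqrt\chi$. If $\sum_{s\ge0} r_s\zeta^s$ is silent, then $I-J$ annihilates both $\sum r_s\xi_s$ and $\sum r_sU_s$.

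**Table divergences.** If index $j$ occupies position $t$ at node $i$, put

$$D_t^i(x)=f_i^j(x^i)-f_i^j(z^{ij})-\langle\nabla f_i^j(z^{ij}),x^i-z^{ij}\rangle\ge0.$$

We usually omit $i$. The function $G=F+\sum_{i,t}\delta_tD_t$ differs by an affine function from the $\pi$-weighted sum of the components. It is therefore convex and $L$-smooth, and $\nabla G(x_k)=\bar g$. Put

$$D_G(\xi)=G(\xi)-G(x_k)-\langle\bar g,\xi-x_k\rangle,\qquad \Psi=\sum_{i,t}D_t(0).$$

For $t\ge1$ and $-2\le s\le R$, define

$$w_t=\frac c{p_i^2}+\theta e^{-t/R},\qquad \omega_s=\frac1R+\frac{|a_s|}{\theta R}+\frac{1_{s\le2m}}m+1_{s\le0}.$$

Then

$$\sum_s\omega_s\lesssim1,\quad \sum_{t\le p_i}w_t\lesssim\theta R,\quad |\delta_t|\lesssim p_iw_t,\quad \frac t{p_i}\theta e^{-t/R}=o(w_t).\tag{9}$$

For the last bound, compare with $\theta e^{-t/R}$ when $t/R\le\sqrt{p_i/R}$, and with $c/p_i^2$ otherwise.

The analysis uses the following nonnegative quantities:

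$$\begin{aligned}
\mathcal E&=\frac{H+\|e_-\|^2}\alpha+\sum_{s=-2}^{-1}\Big(F(\xi_s)+\sum_{i,t}\frac{c_i}{p_i}D_t(\xi_s)\Big)+\gamma\Psi+\frac\alpha{\sqrt\eta}\|q\|_{A^+}^2,\\
\mathcal N&=\gamma\Big(\frac H\alpha+F(x)+\frac\Psi P\Big)+\frac{\|e_-\|^2}\alpha+\frac\alpha{\sqrt\eta}\|q\|^2,\\
\mathcal T&=\sum_{i,t,s}w_t\omega_sD_t(\xi_s),\qquad \mathcal I=\theta\sum_{1\le s\le3R/4}D_G(\xi_s),\\
\mathcal D&=\mathcal N+\mathcal T+\mathcal I+cR\alpha\|J\bar g\|^2.
\end{aligned}$$

**Lemma 2** The following estimates hold.

(a) For $-2\le s\le R$, $L\|\xi_s-\xi_{-1}\|^2=o(\mathcal E)$ and $F(\xi_s)+\mu\|\xi_s\|^2\lesssim\mathcal E$. Also $\gamma\mathcal E\lesssim\mathcal D$.

(b) For $s\le0$, $|\langle b,\xi_s\rangle|+\frac\gamma\alpha|\langle v,\xi_s\rangle|=o(\mathcal E)$.

(c) We have $\alpha\mathbb E_k\|d\|^2\le4\eta\mathcal T$, $\ \alpha\mathbb E_k\|y\|^2+\mathbb E_k\|e\|^2/\alpha=o(\mathcal D)$ and $\|J\mathbb E_ke\|^2\lesssim\alpha\mathcal D/(cR)$.

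**Proof** (a) By (8), $H$ is conserved along the forecast. Also $\xi_{-1}-\xi_{-2}=v+A\xi_{-1}+e_-$. Hence $L\|\xi_s-\xi_{-1}\|^2\lesssim\eta^2(H+\|e_-\|^2)/\alpha$, and (6) compares the values of $F$ along the forecast. Next,
$$\tfrac\mu2\|Jx\|^2\le F(Jx)\le2F(x)+L\|x-Jx\|^2,\qquad L\|x-Jx\|^2\le2L\chi H\le H/\alpha.$$
The last claim follows termwise, using $\gamma\le1/P\le1/\chi$.

(b) Since $u=\nabla F(\xi_{-1})-\sum_{i,t}\nabla D_t(\xi_{-1})/p_i$, we have $\|u\|^2\lesssim L\mathcal E/c$. Thus $\alpha\|b\|_{A^+}^2\lesssim(\alpha L\chi/c+\sqrt\eta)\mathcal E=o(\mathcal E)$, while $\|\xi_s\|_A^2\lesssim\alpha\mathcal E$. The second term is $O(\gamma\mathcal E/\sqrt{\alpha\mu})$.

(c) By (6), $\mathbb E_k\|d\|^2\le2L\sum_{i,t}\pi_tD_t(x)\le4LP\mathcal T/c$. Now use (4) together with
$$y=J\bar g+J(d-\mathbb E_kd)+(I-J)d+q,\qquad J\mathbb E_ke=\alpha J\bar g+\gamma Jv.\qquad∎$$

In particular, $LR^2\,\mathbb E_k\|e\|^2=o(\mathcal D)$. This controls the second-order cost of changing the forecast. The next lemma controls the first-order cost.

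**Lemma 3** Let $\Lambda=\sqrt{\theta RL\mathcal D}$. Suppose that $\Gamma_1,\dots,\Gamma_R$ are known before the draw, with $\sum\|\Gamma_s\|\lesssim mR\Lambda$ and $\sum s\|\Gamma_s\|\lesssim R^2\Lambda$. Then
$$\mathbb E_k\sum_s\langle\Gamma_s,U_se\rangle=o(\mathcal D).$$
The hypothesis holds for $\Gamma_s=\sum_{i,t}r_{t,s}\nabla D_t(\xi_s)$ with deterministic $|r_{t,s}|\lesssim w_t(1+R1_{s\le2m})$.

**Proof** By Lemma 2(c), the expectation is bounded in absolute value by a constant times
$$R^2\Lambda\|J\mathbb E_ke\|+\sqrt\chi\,mR\Lambda\|\mathbb E_ke\|\lesssim\big(\eta+m\sqrt{\chi/P}\big)\mathcal D.$$
For the second claim, (6), (9) and Cauchy–Schwarz give
$$\|\Gamma_s\|^2\lesssim(1+R1_{s\le2m})^2\,\theta RL\sum_{i,t}w_tD_t(\xi_s).$$
Use $1+R1_{s\le2m}\le mR\omega_s$ and $s(1+R1_{s\le2m})\lesssim R^2\omega_s$, and apply Cauchy–Schwarz in $s$. ∎

### 3.2 Auxiliary results

The Lyapunov function has three parts. Their increments contain two terms of uncontrolled sign,

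$$S_1=\sum_{i,t}\delta_t\big(D_t(\xi_0)-D_t(\xi_{-2})\big),\qquad S_2=\sum_sa_sD_G(\xi_s),$$

which cancel in the sum. The first part is

$$\mathcal V^{(1)}=\frac{H+\gamma\langle\xi_{-1},v\rangle}\alpha-\langle b,\xi_{-1}+\xi_{-2}\rangle+\frac{\|e_-\|^2}\alpha+F(\xi_{-1})+F(\xi_{-2})+\gamma\Psi+\frac\alpha{\sqrt\eta}\|q\|_{A^+}^2.$$

We write $\Delta X=\mathbb E_kX'-X$.

**Lemma 4** We have $\Delta\mathcal V^{(1)}\le-S_1-\mathcal N+o(\mathcal D)$.

**Proof** By (7), $A(x_k+x_{k-1})=v_{k-1}-v'-e-e_-$. Therefore $-\langle b,\xi_{-1}+\xi_{-2}\rangle$ increases by
$$-\langle g,\xi_0-\xi_{-2}\rangle+\langle y,v+v'+e+e_-\rangle.$$
The increment of $\langle\xi_{-1},v\rangle$ is $\|v\|^2-\|x\|_A^2-\langle e,x\rangle$. With (8), the first two terms of $\mathcal V^{(1)}$ increase by exactly
$$-\langle g,\xi_0-\xi_{-2}\rangle-\frac\gamma\alpha H-\frac\gamma\alpha\langle e,x\rangle+\frac{\|e\|^2}\alpha+\langle y,e_-\rangle.$$
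By convexity of $G$ and Lemma 2, the expectation of this is at most
$$F(\xi_{-2})-F(\xi_0)-S_1-\gamma H/\alpha-\gamma\langle\bar g,x\rangle+o(\mathcal D).$$

A table entry with component $f_i^j$ satisfies $\langle\nabla f_i^j(z^{ij}),x^i\rangle=f_i^j(x^i)-D_t(x)+D_t(0)$. Applying this to the old and new entries gives
$$\langle\bar g,x\rangle=\Delta\Psi+F(x)+\sum_{i,t}D_t(0)/p_i+\sum_{i,t}\delta_tD_t(x).$$
By (9), $\gamma$ times the last sum is $o(\mathcal T)$.

Finally, $q'=Wq+A\tilde d$, where $\tilde d=A^+\mathrm{diag}(1/p_i)d-(I-J)d$ has norm at most $2\|d\|$. On each eigenspace this is a convex combination, so
$$\|q'\|_{A^+}^2\le\|q\|_{A^+}^2-\|q\|^2+4\|d\|^2.$$
Add these relations and use Lemma 2(c). ∎

The second part follows each table entry down its list. Put

$$h_s=-\sum_{l=-2}^s\omega_l\quad(s<0),\qquad h_s=\sum_{l=s+1}^Re^{(l-s)/R}\omega_l\quad(s\ge0),$$

so that $|h_s|\lesssim1$. For a small absolute constant $\epsilon$, fixed before $\eta$, define

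$$\kappa_{t,s}=-\epsilon w_th_s+\begin{cases}\delta_{t+s+2},&s=-2,-1,\\-a_{t+s},&0\le s\le R,\end{cases}\qquad 
\mathcal V^{(2)}=\sum_{i,t,s}\kappa_{t,s}D_t(\xi_s).$$

Note that $\kappa_{t,R}=0$, and set $\kappa_{t,-3}=0$.

**Lemma 5** For an absolute $\epsilon_1>0$, we have $\Delta\mathcal V^{(2)}\le S_1-S_2-\epsilon_1(\mathcal T+\mathcal I)+o(\mathcal D)$.

**Proof** Let $t^*$ be the position drawn at a node. After the step, its old entry $t$ is evaluated at $\xi_s-U_se$ with weight $\kappa_{t+1,s-1}+r_{t,s}$, where
$$r_{t,s}=1_{t^*<t}(\kappa_{t,s-1}-\kappa_{t+1,s-1})-1_{t^*=t}\,\kappa_{t+1,s-1}.$$
There is also one new entry. We treat the three contributions in turn.

*Shifted weights.* For $s\ge1$, Lemma 1(c) gives
$$|\kappa_{t+1,s-1}|\lesssim w_t(1+R1_{t,s\le2m}),\qquad \sum_{s\ge1}\max_i\sum_t|\kappa_{t+1,s-1}|\lesssim c.$$
By smoothness and Lemma 3, deleting $U_se$ from these terms costs $o(\mathcal D)$ in expectation. Lemma 1(b) and $e^{-1/R}w_t\le w_{t+1}\le w_t$ give

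$$\kappa_{t+1,s-1}-\kappa_{t,s}-\delta_t(1_{s=0}-1_{s=-2})\le\begin{cases}-\epsilon w_t\omega_s,&s\ne0,\\-\theta e^{-t/R}+O(\epsilon w_t),&s=0.\end{cases}\tag{10}$$

*Corrections.* Lemma 1(c) gives
$$|\kappa_{t,s-1}-\kappa_{t+1,s-1}|\lesssim\theta(e^{-t/R}+mR1_{t\le2m})\omega_s.$$
Since $\Pr(t^*<t)\le2t/p_i$, (4) and (9) show that the first term of $r_{t,s}$ has expected absolute value $o(w_t\omega_s)$. For $s\ge1$, so does the second, because $\pi_t\le2/p$.

For $s\ge1$ we also have $\sum_t|r_{t,s}|\lesssim\theta Rm^2\omega_s$ for every draw. By (6) with $\varepsilon=1$, these corrections cost $o(\mathcal T)+O(cLR^2\mathbb E_k\|e\|^2)=o(\mathcal D)$.

For $s\in\{-1,0\}$, we have $U_s=0$ and $\kappa_{t+1,s-1}=c_i/p_i+O(Rw_t)$. Hence
$$\mathbb E_kr_{t,s}\le-\frac c{8p_i^2}+o(w_t).$$
Add this to (10). For small $\epsilon$, the old entries contribute at most $S_1-\epsilon\mathcal T+o(\mathcal D)$ to $\Delta\mathcal V^{(2)}$.

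*New entries.* Let $B^i$ be the divergence of the new entry at node $i$. It is based at $x_k^i$, so $B^i(\xi_0)=0$ and $\mathbb E_k\sum_iB^i(\xi_s)=D_G(\xi_s)$. These entries contribute $\sum_{i,s}\kappa_{1,s-1}B^i(\xi_s-U_se)$.

The weight is nonpositive for $s=-1$, by Lemma 1(b), and also for $s>3R/4$. We drop those terms. For $1\le s\le3R/4$ we have $h_{s-1}\ge1/4$, so $\kappa_{1,s-1}\le-a_s-\epsilon\theta/8$. Apply (6) with $\varepsilon=\eta/R$. It changes each weight by $O(\eta\theta)$ and adds $O(\eta^{-1}cLR^2\|e\|^2)=O(\eta c\|e\|^2/\alpha)$. The expected contribution is thus at most $-S_2-\epsilon\mathcal I/16+o(\mathcal D)$. ∎

For the third part, put $\ell_s=\sum_{l>s}a_l$ and

$$\mathcal V^{(3)}=\sum_{s\ge0}\ell_sF(\xi_s)+\frac{M_1}{2\alpha}\|Jv\|^2.$$

**Lemma 6** We have $\Delta\mathcal V^{(3)}\le S_2-cR\alpha\|J\bar g\|^2+o(\mathcal D)$.

**Proof** Both $a(\zeta)$ and $\sum_{s\ge1}\ell_{s-1}\zeta^s=\zeta a(\zeta)/(\zeta-1)$ are silent. Hence

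$$\sum_sa_s\xi_s=M_1Jv,\qquad \sum_s\ell_{s-1}U_s=M_2J.\tag{11}$$

Since $|\delta_ta_s|\lesssim\eta w_t\omega_s$, it follows that $S_2=\sum a_sF(\xi_s)-M_1\langle\bar g,Jv\rangle+o(\mathcal T)$. Using smoothness, $|\ell_s|\lesssim\theta R$ and $Jv'=Jv-Je$, we obtain
$$\Delta\mathcal V^{(3)}=S_2-\sum_s\ell_{s-1}\langle\nabla F(\xi_s),U_s\mathbb E_ke\rangle+o(\mathcal D).$$

Substitute $\nabla F(\xi_s)=\bar g+\nabla D_G(\xi_s)-\sum_{i,t}\delta_t\nabla D_t(\xi_s)$. Lemma 3 applies to the third term because $|\ell_{s-1}\delta_t|\lesssim w_t$. It applies to the second because $\sum_s|\ell_{s-1}|\|\nabla D_G(\xi_s)\|\lesssim R\sqrt{\theta RL\mathcal I}$. By (11), the first term contributes
$$-M_2\alpha\|J\bar g\|^2-M_2\gamma\langle J\bar g,v\rangle.$$
The last product is $O(\sqrt{\gamma cR}\,\mathcal D)$, and $M_2\ge cR$. ∎

### 3.3 Main results

The sum $\mathcal V=\mathcal V^{(1)}+\mathcal V^{(2)}+\mathcal V^{(3)}$ need not be nonnegative. Its negative part is controlled by
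$$Z=\theta R\sum_{i,t}e^{-t/R}D_t(\xi_{-1}).$$

**Proposition 1** We have $\mathcal V=(1+o(1))\mathcal E+O(Z)$ and $\mathbb E_kZ'\le(1-\frac1{2R})Z+o(\mathcal E/R)$.

**Proof** By Lemma 2, $\mathcal V^{(3)}$ and the two inner products in $\mathcal V^{(1)}$ are $o(\mathcal E)$. The weights $\tilde\kappa_{t,s}=\kappa_{t,s}-1_{s<0}c_i/p_i$ satisfy
$$\sum_s|\tilde\kappa_{t,s}|\lesssim Rw_t,\qquad \sum_s\max_i\sum_t|\tilde\kappa_{t,s}|\lesssim c.$$
By (6), their contribution is bounded in absolute value by $O(R\sum_{i,t}w_tD_t(\xi_{-1}))+o(\mathcal E)=O(Z)+o(\mathcal E)$. The remaining terms of $\mathcal V$ sum to $\mathcal E$.

New entries contribute nothing to $Z'$. By (9), an old entry has expected weight at most $\theta Re^{-(t+1)/R}+o(w_t)$. Also
$$D_t(\xi_0)\le\big(1+\tfrac1{4R}\big)D_t(\xi_{-1})+4RL\|v^i\|^2.$$
Sum over the entries and use $cRL\|v\|^2=o(\mathcal E/R)$. ∎

**Theorem 1** There are absolute constants $\eta,C_0,C>0$ with the following property. Let Assumptions 1–3 and (2) hold. Then rule (5) satisfies $|p_i\pi_t^i-1|\le0.01$. From every initial state, iteration (1) with this rule and parameters (3) satisfies
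$$\mathbb E\|x_k-x^*\|^2\le C_{\rm init}\,e^{-k/T},\qquad T=C\big(P+P^{2/3}\sqrt Q\big),$$
with $C_{\rm init}$ independent of $k$. If all $x_{-1}^i$, $x_0^i$ and table points equal one common point, one may take
$$C_{\rm init}=CQ\Big(\|x_0-x^*\|^2+L^{-2}\sum_i\|\nabla f_i(\tilde x^*)\|^2\Big),$$
where the $f_i$ are the original local costs.

**Proof** The first claim is Lemma 1(d). Lemmas 4–6 give $\Delta\mathcal V\le-\epsilon_2\mathcal D$ for an absolute $\epsilon_2>0$. Since $Z\le R\mathcal T$, Proposition 1 and Lemma 2(a) give $\gamma\mathcal V\lesssim\mathcal D$. Hence
$$\mathbb E\mathcal V_k\le(1-\rho)^k|\mathcal V_0|,$$
where $\rho\le1/(4R)$ is an absolute constant times $\gamma$.

Insert $\mathcal E\le2\mathcal V+O(Z)$ into the recursion for $Z$. This yields
$$\mathbb EZ_{k+1}\le\big(1-\tfrac1{3R}\big)\mathbb EZ_k+R^{-1}(1-\rho)^k|\mathcal V_0|.$$
Summing the geometric series gives $\mathbb EZ_k+\mathbb E\mathcal E_k\lesssim(1-\rho)^k(\mathcal E_0+Z_0)$. Lemma 2(a) and (3) now give the rate.

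For the common start, $Z_0=H_0=0$ and $\mathcal E_0\lesssim L\|x_0-x^*\|^2+\|b_0\|^2/L$, where $b_0^i=-\nabla f_i(\tilde x^*)$. ∎

**Remark 2** Condition (2) can always be met with more memory. Let $P'$ be a large absolute multiple of $\max\{P,m^6,m^2\chi\}$, and store each sample of node $i$ in $\lfloor P'/p_i\rfloor$ copies. The objective is unchanged, and the time constant is $O(P'+P'^{2/3}\sqrt Q)$.

## 4 Lower bound for recency rules

### 4.1 Preliminaries

The notation of Section 3 is not used here. Fix $p\ge2$ and any recency rule $\pi$ on $p$ positions. Suppose that all nodes have $p$ samples and use the same drawn position, which is automatic when $m=1$.

Let $T_\pi(Q)$ be the infimum of those $T$ for which some $\alpha>0$ and $\beta\in[0,1]$ give $\sup_ke^{k/T}\mathbb E\|x_k-x^*\|^2<\infty$ for every problem satisfying Assumptions 1 and 2 and every initial state.

We give all nodes identical data and states, so that (1) reduces to one node. We use only scalar quadratics. If $\pi_p=0$, a table entry is never refreshed and $T_\pi=\infty$, so assume $\pi_p>0$.

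The position of a given index is then an irreducible doubly stochastic chain. The gaps between its draws are independent copies of a variable $N\ge1$ with mean $p$ and an exponential tail. Define $N_*$ by $\Pr(N_*=l)=\Pr(N\ge l)/p$ for $l\ge1$, and put

$$\tau=\mathbb EN-\mathbb EN_*=p-\frac{\mathbb EN(N+1)}{2p},\qquad \varsigma=\min_{b\in\mathbb R}\mathbb E(N^2-bN)^2,$$

$$\mathcal G(\zeta)=1-\mathbb E\zeta^{-N}+\mathbb E\zeta^{-N_*}=(1-\mathbb E\zeta^{-N})\,\Xi,\qquad \Xi=1+\frac1{p(\zeta-1)}.$$

Suppose every component equals $hx^2/2$. The means of $x_k$, $x_{k-1}$ and the table points, listed by position, then obey a linear recursion of dimension $p+2$.

Let $P_l(t)$ be the probability that an index is at position $t$ at the start of the $l$th iteration after a draw, without having been redrawn. The choice $\mathbb Ex_k=\zeta^k$, with table means $\sum_lP_l(t)\zeta^{k-l}$, solves the table recursion. Since $\sum_t\pi_tP_l(t)=\Pr(N=l)$ and $\sum_tP_l(t)=\Pr(N\ge l)$, it solves the whole recursion if

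$$(\zeta-1)(\zeta-\beta)+\alpha h\,\zeta\,\mathcal G(\zeta)=0.\tag{12}$$

This applies in a neighborhood of the unit circle. Taking real and imaginary parts shows that, for $h\in[\mu,L]$, a root there satisfies $|\zeta|^2\le e^{-1/T}$.

### 4.2 Auxiliary results

Suppose that along a sequence $Q\to\infty$ some tunings achieve $T\le\Theta\sqrt Q$, with $\Theta$ finite.

**Lemma 7** Along a subsequence, $\beta\to1$ and $\alpha L\to a$, where $1/(4\Theta^2)\le a\le2p+4$.

**Proof** For $h=L$, the mean recursion is stable and its trace is at most $p+2-\alpha L$. Thus $\alpha L\le2p+4$. Pass to a subsequence with $\alpha L\to a$ and $(1-\beta)/\sqrt{\alpha\mu}\to\hat\gamma\in[0,\infty]$.

Put $h=\mu$ and $\zeta=1+\sqrt{\alpha\mu}\,w$ in (12). After scaling, the left side converges locally uniformly to $w^2+\hat\gamma w+1$, or to $w$ if $\hat\gamma=\infty$. By Hurwitz's theorem there are roots with $\limsup|w|\le1$, and with $w\to0$ in the second case. They must satisfy $1/\Theta\le2\sqrt a\limsup|w|$. Hence $\hat\gamma<\infty$, and the claims follow. ∎

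The next lemma shows that sampling noise demands a positive lead $\tau$.

**Lemma 8** We have $\tau\ge a\varsigma/(8p^2)$ and $\tau>0$.

**Proof** Let one component be $Lx^2/2$ and the others zero, which is admissible for $Q\ge p$. At each draw $k$ of that component, record the pair $(x_k,\ x_{k+1}-x_k+\alpha Lx_k)$. Successive pairs are related by independent random matrices. Summing (1) over a gap shows that their entries are $O(N^2)$ for fixed $p$, and that they converge to
$$M=\begin{pmatrix}1-aN-\frac a{2p}N(N-1)&N\\-\frac apN&1\end{pmatrix},\qquad \mathbb E\det M=1-a\tau.$$

The recorded pairs are square-summable in expectation from every initial pair. By continuity, the map $\mathcal M(\Sigma)=\mathbb EM\Sigma M^{\mathrm T}$ on symmetric matrices has spectral radius at most one. For $\lambda>1$, put $\Sigma=\sum_{l\ge0}\lambda^{-l}\mathcal M^l(I)$ and $\tilde M=\Sigma^{-1/2}M\Sigma^{1/2}$. Then $\mathbb E\|\tilde M\|_F^2\le2\lambda$.

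A real $2\times2$ matrix satisfies $\|B\|_F^2=2\det B+\|\Pi B\|^2$, where $\Pi B=(B_{11}-B_{22},\,B_{12}+B_{21})$. Write $\tilde M=I+NB_1+N^2B_2$. The matrix $B_2$ has eigenvalues $0$ and $-a/(2p)$, so $\|\Pi B_2\|\ge a/(2p)$. Projecting $\Pi\tilde M$ onto the direction of $\Pi B_2$ gives
$$2\lambda\ge2-2a\tau+a^2\varsigma/(4p^2).$$
Let $\lambda\downarrow1$. If $\varsigma=0$, then $N=p$ almost surely and $\tau=(p-1)/2>0$. ∎

Stability also requires the lead to persist over a band of frequencies.

**Lemma 9** There is $\vartheta_0\in[\min\{\pi,\sqrt{a/8}\},\pi]$ such that $\mathbb E\sin\vartheta N\ge\mathbb E\sin\vartheta N_*$ for $0\le\vartheta\le\vartheta_0$.

**Proof** The difference of the two sides is $\operatorname{Im}\mathcal G(e^{\mathrm i\vartheta})$. It is analytic and has slope $\tau>0$ at zero. If it has no sign change in $(0,\pi)$, take $\vartheta_0=\pi$. Otherwise let $\vartheta_0$ be the first sign change.

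On the unit circle, $\Xi=1-\frac1{2p}-\frac{\mathrm i}{2p}\cot\frac\vartheta2$. At $\vartheta_0$ the value $\mathcal G$ is real, so
$$0\le\tfrac12\mathbb E|1-\zeta^{-N}|^2=\operatorname{Re}(1-\mathbb E\zeta^{-N})=\mathcal G\operatorname{Re}\Xi/|\Xi|^2.$$
Thus $\mathcal G\ge0$. The derivative of $\Xi$ is a positive multiple of $\mathrm i$, and $\tau>0$ gives $\mathbb EN^2\le2p^2$. By Cauchy–Schwarz, at $\vartheta_0$,
$$0\ge\frac{d}{d\vartheta}\operatorname{Im}\mathcal G\ge\operatorname{Re}\big(\Xi\,\mathbb E[N\zeta^{-N}]\big)\ge p-\tfrac12-2p\sqrt{\mathcal G}.$$
Hence $\mathcal G\ge1/8$ there.

Solve (12) for $\alpha h$ at $\zeta=e^{\mathrm i\vartheta}$. For $\beta=1$ the solution is $(2-2\cos\vartheta)/\mathcal G$. Its imaginary part changes sign at $\vartheta_0$, where its value lies in $(0,8\vartheta_0^2]$. For $\beta$ near one, it is therefore real at a nearby frequency. If $8\vartheta_0^2<a$, the resulting $h$ lies in $[\mu,L]$ for large $Q$. Then (12) has a root on the unit circle, a contradiction. ∎

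### 4.3 Main result

**Theorem 2** Let $m=1$, or let all nodes have $p$ samples and share their drawn positions. There is an absolute $c_*>0$ such that, for every $p\ge2$ and every fixed recency rule,
$$\liminf_{Q\to\infty}\frac{T_\pi(Q)}{\sqrt Q}\ge c_*\frac{p^{2/3}}{\ln^{1/3}p}.$$
For uniform sampling, the lower limit is infinite.

**Proof** Let $\Theta$ be any finite number exceeding the lower limit, so that Lemmas 7–9 apply. For uniform sampling, $N$ is geometric and $\tau=0$, which contradicts Lemma 8. In general it suffices to prove $a\lesssim p^{-4/3}\ln^{2/3}p$. By Lemma 7, we may assume that $p$ is large.

*A test inequality.* Put $X=N/p$. Let $\psi\ge0$ be nonincreasing, 1-Lipschitz and compactly supported on $[0,\infty)$, and let $\Phi(x)=\int_0^x\psi$. We claim that

$$\mathbb E[\Phi(X)-\psi(X)]\le\varepsilon(1+\psi(0)),\qquad \varepsilon=\frac{C_1}{p\vartheta_0}\ge\frac1p,\tag{13}$$

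for an absolute constant $C_1$.

Let $Y$ have density proportional to $(\sin(p\vartheta_0y/4)/y)^4$. Its characteristic function is nonnegative and supported in $[-p\vartheta_0,p\vartheta_0]$, and $\mathbb E|Y|\lesssim1/(p\vartheta_0)$. Let $\tilde\psi$ be the convolution of this density with the odd extension of $\psi$.

A nonnegative nonincreasing function has a nonnegative sine transform. So $\tilde\psi(x)$ is a nonnegative mixture of the functions $\sin(p\vartheta x)$ with $0\le\vartheta\le\vartheta_0$. Lemma 9 then gives $\mathbb E\tilde\psi(X)\ge\mathbb E\tilde\psi(N_*/p)$. For $x\ge0$,
$$\psi(x)-\mathbb E|Y|-2\psi(0)\Pr(|Y|\ge x)\le\tilde\psi(x)\le\psi(x)+\mathbb E|Y|.$$
Finally, $\Pr(N_*/p\le y)\le y$ and $\mathbb E\psi(N_*/p)\ge\mathbb E\Phi(X)-\psi(0)/p$. These inequalities prove (13).

*The lead is small.* Let $r=\ln p$, and take $\psi(x)=r-x-1+e^{x-r}$ on $[0,r]$ and zero beyond. Then
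$$\Phi(x)-\psi(x)\ge r(x-1)+1-x^2/2-1/p\qquad(x\ge0),$$
with equality on $[0,r]$. Since $\mathbb EX=1$, (13) gives

$$0<\tau/p\le1-\tfrac12\mathbb EX^2\le3\varepsilon\ln p.\tag{14}$$

*The noise is large.* Take $\psi(x)=\min\{1,(2-x)_+\}$. The function $\Phi(x)-\psi(x)-\frac14-\frac54(x-1)$ is Lipschitz and vanishes at $0$ and $2$, so it is $O(|x^2-2x|)$. Thus (13) gives $\frac14\le2\varepsilon+O(\mathbb E|X^2-2X|)$. For every $b$, (14) gives
$$\mathbb E|X^2-2X|\le\mathbb E|X^2-bX|+|b-2|\le2\mathbb E|X^2-bX|+6\varepsilon\ln p.$$
Consequently, $\varsigma\gtrsim p^4$ whenever $\varepsilon\ln p$ is below a small absolute constant.

In that case, Lemma 8 and (14) yield $a\lesssim\ln p/(p^2\vartheta_0)$, and Lemma 9 gives $a\lesssim p^{-4/3}\ln^{2/3}p$. Otherwise $\vartheta_0\lesssim\ln p/p$, and Lemma 9 gives the stronger bound $a\lesssim\ln^2p/p^2$. Since $\Theta\ge1/(2\sqrt a)$, the theorem follows. ∎

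## 5 Conclusions

Under Assumptions 1–3 and condition (2), a nearly uniform recency rule gives the update of Sun et al. (2021) the time constant $O(P+P^{2/3}\sqrt Q)$. For one node or shared draws, no fixed recency rule improves the coefficient of $\sqrt Q$ by more than a factor of order $\ln^{1/3}p$.

The constants are not optimized, and we make no claim about practical speed. The lower bound does not cover independent draws on several nodes, rules that vary with $Q$, or orders outside the recency class.
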